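\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\scp}[2]{\langle {#1},{#2}\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ulp}{\underline{p}}
\newcommand{\ulw}{\underline{w}}
\DeclareMathOperator{\spn}{span}

\title[Finite length and global optimality of a monotone scheme]{The monotone scheme for nonconvex flexible sparsity regularization: Dimension-free convergence and global optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ghilli, Lorenz and Resmerita proved that the cluster points of a monotone reweighting scheme for variable exponent penalties in $\ell^2$ are stationary. We strengthen this theorem in two ways. First, the total length of the sequence of iterates is bounded by a constant which depends neither on the operator nor on the dimension. As a consequence, the residual exceeds $\tau$ in at most $O(1/\tau)$ iterations, and this order is optimal. Second, for every injective operator and for small noise levels and regularization parameters, the scheme converges to the global minimizer from every starting point. If the exact solution is sparse, it also finds the global minimizer of the unsmoothed functional. With exponents bounded away from one, it reaches an error of the order of the noise level $\delta$ after $O(\log\log(1/\delta))$ linear solves. No source condition is needed.
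\end{abstract}
\maketitle

\section{Introduction}

The subject of this paper is the computation of minimizers of
\begin{equation}\label{J0}
J_0(x)=\tfrac12\norm{Ax-y}^2+\alpha\sum_{k\in\NN}|x_k|^{p_k},\qquad p_k\in(0,1),
\end{equation}
where $A$ is a bounded linear operator from $\ell^2$ to a Hilbert space. We begin with some of the literature. Regularizing properties of nonconvex sparsity penalties were established, among others, in \cite{BL,Gr}, and variable exponents were studied in \cite{LR}. These results concern global minimizers, whose computation is strongly NP-hard in general \cite{CGWY}. Most results on algorithms concern stationary points instead.

Our starting point is the work of Ghilli, Lorenz and Resmerita \cite{GLR}. Following \cite{IK,GK}, they replace each power by a parabola on $[-\eps,\eps]$, which gives a differentiable functional $J_\eps$, and they iterate
\begin{equation}\label{scheme}
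A^*Ax^{i+1}+\alpha\Big(\frac{p_k\,x^{i+1}_k}{\max(\eps,|x_k^i|)^{2-p_k}}\Big)_{k\in\NN}=A^*y .
\end{equation}
Their main result \cite[Theorem 5.1]{GLR} assumes $\inf_kp_k>0$. It states that $J_\eps(x^i)$ decreases, that $(x^i)$ has weak cluster points, and that these are stationary. Convergence of the whole sequence is left open there. The authors also observe in experiments that the limit does not change with the initialization.

In a fixed finite dimension, convergence of the whole sequence for reweighting methods can be derived from the Kurdyka--\L ojasiewicz inequality \cite{ABS,ODBP}. In $\ell^2$ it is known for thresholding methods \cite{BLR,HLMY}, whose iterates have finite support. Uniform bounds on the length of gradient trajectories go back to \cite{Ku,DK}, and Josz \cite{Jo} obtained from such bounds the rate $o(1/i)$ for the smallest gradient norm in the gradient method. The constants in these bounds depend on the function or on the dimension. They therefore give no control when the discretization of an inverse problem is refined. The descent inequality of \cite{GLR} does give such control, but it only bounds the number of iterations with residual above $\tau$ by $O(\tau^{-2})$.

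Our first result, Theorem \ref{thm:length}, needs no assumption beyond those of \cite[Theorem 5.1]{GLR}. It gives
\[
\sum_{i\ge0}\norm{x^{i+1}-x^i}+\frac1\alpha\sum_{i\ge1}\norm{\nabla J_\eps(x^i)}\le C,
\]
where $C$ depends only on $\eps$, on $\inf_kp_k$ and on a bound for $J_\eps(x^0)/\alpha$. It does not depend on the dimension or on $A$, not even through $\norm A$. In particular the iterates converge in norm, and the iteration count improves to $O(\tau^{-1})$, which is optimal. The theorem covers all six families of penalties listed in \cite{GLR}, as well as an operator inside the penalty as in \cite{GK}. The main new step is to show that, although the iterates are not sparse, only a bounded number of components can ever exceed $\eps$.

The second result concerns the nature of the limit. Let $A$ be injective and $\norm{y-Ax^\dagger}\le\delta$. We prove that \eqref{scheme} converges linearly to the \emph{global} minimizer of $J_\eps$, from every starting point, once $\alpha$ and $\delta^2/\alpha$ are small (Theorem \ref{thm:global}). This is the usual parameter regime of regularization theory. If $x^\dagger$ is sparse, then in a narrower regime, whose exponent is sharp, one may let $\eps$ tend to zero and obtain the global minimizer of \eqref{J0} (Theorem \ref{thm:sparse}). The error bound $O(\delta)$ for global minimizers of such functionals is known \cite{Gr}; our contribution is that the scheme finds them. The closest earlier result that we know is due to Ramlau and Zarzer \cite{RZ}, who transform the functional with a fixed exponent and reach the global minimizer by a gradient method in a special case. Our proofs use three known ideas: injectivity as a substitute for source conditions \cite{FG}, comparison with an oracle solution \cite{FXZ}, and the local order $2-p$ of reweighted least squares \cite{DDFG}.

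Section \ref{sec:setting} fixes the setting, and Section \ref{sec:tools} provides two auxiliary estimates. The length bound is proved in Section \ref{sec:length}. Section \ref{sec:global} deals with global optimality.

\section{Flexible functionals and the monotone algorithm}\label{sec:setting}

Let $X,Y$ be real Hilbert spaces, $y\in Y$ and $\alpha>0$. Let $A:X\to Y$ and $\Lambda:X\to\ell^2$ be bounded linear operators such that $A^*A+\Lambda^*\Lambda$ is boundedly invertible. The case of \eqref{J0} is $X=\ell^2$, $\Lambda=\mathrm{Id}$. We consider penalties $\phi_k(t)=\varphi(t,\theta_k)$ with parameters $\theta_k$ in a compact box $\Theta\subset\R^d$, under the following assumptions.

\smallskip
(H1) The function $\varphi$ is real analytic on a neighbourhood of $(0,\infty)\times\Theta$.

(H2) The function $\omega(t,\theta)=\partial_t\varphi(t,\theta)/t$ is positive and nonincreasing in $t$.

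(H3) One has $\varphi(t,\theta)\to\infty$ as $t\to\infty$, uniformly in $\theta\in\Theta$.

\begin{remark}
For $p,q\in[\ulp,1]$ with $\ulp>0$, these assumptions hold for the six examples of \cite{GLR}:
\[
t^p,\quad\log(1+t^p),\quad\log(1+t)+t^p,\quad(t+t^p)^q,\quad t^p\log(1+t),\quad t\log^p(1+t).
\]
Only (H2) needs comment. The first four functions are concave with positive derivative. For the last two, $\omega$ equals
\[
t^{p-1}\Big(p\,\frac{\log(1+t)}{t}+\frac1{1+t}\Big)\quad\text{and}\quad\log^{p-1}(1+t)\Big(\frac{\log(1+t)}{t}+\frac p{1+t}\Big),
\]
and all factors are positive and nonincreasing. We call $\varphi(t,p)=t^p$ with $p\in\Theta=[\ulp,2]$ the \emph{power case}. It satisfies (H1)--(H3), too.
\end{remark}

For $\eps>0$ put
\[
w_k(t)=\omega(\max(\eps,|t|),\theta_k),\qquad\psi_k(t)=\int_0^{|t|}s\,w_k(s)\,ds,
\]
and let $W(x)$ be the diagonal operator on $\ell^2$ with entries $w_k((\Lambda x)_k)$. The functional
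\[
J_\eps(x)=\tfrac12\norm{Ax-y}^2+\alpha\sum_k\psi_k((\Lambda x)_k)
\]
is continuously differentiable, with $\nabla J_\eps(x)=A^*(Ax-y)+\alpha\Lambda^*W(x)\Lambda x$. The monotone algorithm is
\begin{equation}\label{iter}
x^{i+1}=T_\eps(x^i),\qquad T_\eps(x)=(A^*A+\alpha\Lambda^*W(x)\Lambda)^{-1}A^*y.
\end{equation}
It is well defined because the entries of $W(x)$ are bounded above and away from zero. Its fixed points are the stationary points of $J_\eps$. In the power case $\psi_k(t)$ is the function $\Psi_{\eps,p_k}(t^2)$ of \cite{GLR}, and for $\Lambda=\mathrm{Id}$ we recover \eqref{scheme}.

Given $E>0$, use (H3) to choose $b\ge\eps$ such that $\varphi(t,\theta)-\varphi(\eps,\theta)>E$ for all $t>b$ and $\theta\in\Theta$. Set
\begin{equation}\label{const}
\begin{gathered}
\ulw=\min_\Theta\omega(b,\cdot),\qquad\overline w=\max_\Theta\omega(\eps,\cdot),\qquad\kappa=\ulw/\overline w,\\
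l=\max_{[\eps,b]\times\Theta}|\partial_t\omega|,\qquad N=\lceil2E/(\ulw\eps^2)\rceil .
\end{gathered}
\end{equation}
These numbers depend only on $\varphi,\Theta,\eps$ and $E$. On $[-b,b]$ each $w_k$ is $l$-Lipschitz with values in $[\ulw,\overline w]$, so that
\begin{equation}\label{twosided}
\tfrac12\ulw t^2\le\psi_k(t)\le\tfrac12w_k(0)t^2\le\psi_k(t)/\kappa\qquad\text{for }|t|\le b.
\end{equation}
We call $I(x)=\{k:|(\Lambda x)_k|>\eps\}$ the active set of $x$. The descent inequality in the next lemma is the one of \cite{GK,GLR}.

\begin{lemma}\label{lem:descent}
If $J_\eps(x)\le\alpha E$, then $\norm{\Lambda x}_\infty\le b$, $\norm{\Lambda x}^2\le2E/\ulw$ and $\#I(x)\le N$. Moreover, with $h=T_\eps(x)-x$,
\[
J_\eps(T_\eps(x))+\tfrac12\norm{Ah}^2+\tfrac\alpha2\scp{W(x)\Lambda h}{\Lambda h}\le J_\eps(x).
\]
\end{lemma}

\begin{proof}
The three bounds follow from the choice of $b$ and from \eqref{twosided}. By (H2) we have $\psi_k(s)\le\psi_k(t)+\frac12w_k(t)(s^2-t^2)$ for all $s,t$. Hence $J_\eps(u)-J_\eps(x)\le G(u)-G(x)$ for the quadratic $G(u)=\frac12\norm{Au-y}^2+\frac\alpha2\scp{W(x)\Lambda u}{\Lambda u}$. It remains to expand $G$ at its minimizer $T_\eps(x)$.
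\end{proof}

\section{Two estimates that do not depend on the operator}\label{sec:tools}

Lemma \ref{lem:descent} bounds the size of each active set, but it allows these sets to move through infinitely many indices. The following result will exclude this. We write $e_k$ for the unit vectors of $\ell^2$.

\begin{lemma}\label{lem:confine}
Let $N\in\NN$ and $\kappa,\beta\in(0,1]$, and put
\[
\nu=\frac{\beta\kappa}{4\sqrt N},\qquad m=\Big\lceil\frac1\kappa\log\frac2\beta\Big\rceil,\qquad M=(1+\nu^{-2})^{m+1}.
\]
For each $\zeta\in\ell^2$ and each operator $R$ on $\ell^2$ with $\norm R\le1$, there is a set $F\subset\NN$ with $\#F\le M$ and the following property. If $B$ is diagonal with at most $N$ nonzero entries, $\norm B\le1-\kappa$ and $\xi=\zeta+RB\xi$, then $|\xi_k|\le\beta\norm\xi$ for all $k\notin F$.
\end{lemma}

\begin{proof}
Let $V_0=\spn\{\zeta\}$. Given $V_j$, let $P_j$ be the orthogonal projection onto it, and set
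\[
F_j=\{k:\norm{P_je_k}>\nu\},\qquad V_{j+1}=V_j+\spn\{Re_k:k\in F_j\}.
\]
Since $\sum_k\norm{P_je_k}^2=\dim V_j$, we have $\#F_j\le\nu^{-2}\dim V_j$, and thus $\dim V_j\le(1+\nu^{-2})^j$. The set $F=F_m$ has at most $M$ elements and does not depend on $B$.

Let $\chi_j$ be the coordinate projection onto $F_j$, and write
\[
\xi=\big(\zeta+RB\chi_jP_j\xi\big)+RB(\mathrm{Id}-\chi_j)P_j\xi+RB(\xi-P_j\xi).
\]
The first bracket lies in $V_{j+1}$. For $k\notin F_j$ we have $|(P_j\xi)_k|=|\scp{\xi}{P_je_k}|\le\nu\norm\xi$. As $B$ has at most $N$ nonzero entries, the middle term has norm at most $\sqrt N\nu\norm\xi$. Therefore
\[
\norm{\xi-P_{j+1}\xi}\le\sqrt N\nu\norm\xi+(1-\kappa)\norm{\xi-P_j\xi},
\]
and by induction
\[
\norm{\xi-P_m\xi}\le\big(\sqrt N\nu/\kappa+(1-\kappa)^m\big)\norm\xi\le\tfrac34\beta\norm\xi .
\]
For $k\notin F$ this gives $|\xi_k|\le(\nu+\frac34\beta)\norm\xi\le\beta\norm\xi$.
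\end{proof}

The second estimate is finite dimensional. We obtain it by the talweg method of Kurdyka and D'Acunto \cite{Ku,DK}, see also \cite{BDLM}, and give the proof because our functions are only piecewise analytic. Two counting results are needed.

\begin{enumerate}[(a)]
\item In a family of sets that is definable in the o-minimal structure $\R_{\mathrm{an}}$, generated by the analytic functions restricted to compact boxes, the number of connected components is uniformly bounded \cite{vdDM}.
\item Consider $n$ equations in $v\in\R^n$ which are polynomials of degrees $d_1,\dots,d_n$ in $v$ and in $q$ exponentials of linear forms of $v$. The number of nondegenerate real solutions is at most $d_1\cdots d_n(1+\sum_jd_j)^q\,2^{q(q-1)/2}$ \cite[Chapter I]{Kh}.
\end{enumerate}

Define
\[
g(t,\theta)=\int_0^{|t|}s\,\big(\omega(\eps,\theta)-\omega(\max(\eps,s),\theta)\big)\,ds,
\]
so that $\psi_k(t)=\frac12w_k(0)t^2-g(t,\theta_k)$. The function $g(\cdot,\theta)$ is of class $C^1$, vanishes on $[-\eps,\eps]$ and is analytic outside this interval.

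\begin{lemma}\label{lem:talweg}
For $n\in\NN$ there is a constant $C_n=C_n(\varphi,\Theta,\eps,b)$ with the following property. Let $1\le m\le n$, $r>0$ and $\theta_1,\dots,\theta_n\in\Theta$, and let $t_1,\dots,t_n$ be affine functions on $\R^m$. Put
\begin{gather*}
f(u)=\tfrac12\norm u^2-\sum_{k=1}^ng(t_k(u),\theta_k),\qquad P=\{u\in[-r,r]^m:\max_k|t_k(u)|\le b\},\\
\gamma(s)=\inf\{\norm{\nabla f(u)}:u\in P,\ f(u)=s\}\in[0,\infty].
\end{gather*}
Then $\int_\R ds/\gamma(s)\le rC_n$. In the power case one can take $C_n=2^{cn^2}$ with an absolute constant $c$.
\end{lemma}

\begin{proof}
Fixing the signs of all $u_j\pm r$, $t_k\pm\eps$ and $t_k\pm b$ divides $P$ into at most $21^n$ relatively open convex cells $Z$. On each cell, $f$ and $\Phi=\norm{\nabla f}^2$ are analytic. Write $\nabla_Z$ for the gradient along $Z$, and $a_Z$ for the projection of $a\in\R^m$ onto the subspace parallel to $Z$. By Sard's theorem, almost every $a$ has the property that, for each cell of positive dimension, $a_Z$ is a regular value of $(u,\mu)\mapsto\nabla_Z\Phi(u)-\mu\nabla_Zf(u)$. For such $a$, the sets
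\[
\Gamma_Z=\{(u,\mu)\in Z\times\R:\nabla_Z\Phi(u)-\mu\nabla_Zf(u)=a_Z\}
\]
are smooth curves. Again by Sard's theorem, for each $j$ and almost every $\tau$, the points of $\Gamma_Z\cap\{u_j=\tau\}$ are nondegenerate solutions of a square system.

We claim that their number has a bound $n_*$ depending only on $n,\varphi,\Theta,\eps,b$. The system involves $\varphi$ only through its derivatives on $[\eps,b]\times\Theta$. Its solution sets thus form a family definable in $\R_{\mathrm{an}}$, whose parameters are $r,a,\tau$, the $\theta_k$ and the coefficients of the $t_k$. Nondegenerate solutions are isolated, so (a) proves the claim. In the power case, take affine coordinates on $Z$. For each $k$ with $\eps<|t_k|<b$ on $Z$, add an unknown $\sigma_k$ and the equation $\pm t_k(u)=e^{\sigma_k}$ with the appropriate sign. This preserves nondegeneracy. For the other $k$, the derivative $\partial_tg(t_k,\theta_k)$ is constant on $Z$. We obtain at most $2n+1$ equations of degree at most two in the unknowns and in the at most $3n$ exponentials $e^{\sigma_k}$, $e^{(p_k-1)\sigma_k}$, $e^{(p_k-2)\sigma_k}$. By (b), $n_*\le2^{cn^2}$.

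Almost no $s\in f(P)$ is a critical value of some $f|_Z$, where values at one-point cells count as critical. For any other $s\in f(P)$, let $u$ minimize $\Phi-\scp a\cdot$ on the compact set $P\cap\{f=s\}$, and let $Z$ be its cell. Then $\nabla_Zf(u)\ne0$, and the Lagrange multiplier rule gives $(u,\mu)\in\Gamma_Z$ for some $\mu$. Moreover, $\Phi(u)\le\gamma(s)^2+2r\sqrt m\norm a$. Changing variables along the curves, first with $f$ and then with each $u_j$, we find
\[
\int_\R\frac{ds}{(\gamma(s)^2+2r\sqrt m\norm a)^{1/2}}\le\sum_Z\int_{\Gamma_Z\cap\{\nabla f\ne0\}}\frac{|df|}{\norm{\nabla f}}\le\sum_Z\sum_{j=1}^m\int_{\Gamma_Z}|du_j|\le21^n\cdot2rn\,n_* .
\]
Let $a\to0$ and apply Fatou's lemma.
\end{proof}

\section{Finite length of the iterates}\label{sec:length}

\subsection{Convergence properties}

We can now state the first main result. Every starting point satisfies its hypothesis for some $E$.

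\begin{theorem}\label{thm:length}
Assume \textup{(H1)--(H3)} and let $\eps,E>0$. There is a constant $C=C(\varphi,\Theta,\eps,E)$ such that the following holds for all $X,Y,A,\Lambda,y,\alpha,(\theta_k)$ and every sequence \eqref{iter} with $J_\eps(x^0)\le\alpha E$.
\begin{enumerate}[\upshape(i)]
\item All active sets $I(x^i)$, $i\ge1$, lie in one set $F$ with $\#F\le C$, which does not depend on $x^0$.
\item The sequence $(x^i)$ converges in norm to a stationary point of $J_\eps$, and
\[
\sum_{i\ge0}\Big(\alpha^{-1/2}\norm{A(x^{i+1}-x^i)}+\norm{\Lambda(x^{i+1}-x^i)}\Big)\le C.
\]
\item One has $\sum_{i\ge1}\norm{\nabla J_\eps(x^i)}\le C\alpha\norm\Lambda$. In particular, for each $\tau>0$ at most $C/\tau$ indices $i\ge1$ satisfy $\norm{\nabla J_\eps(x^i)}>\tau\alpha\norm\Lambda$.
\end{enumerate}
In the power case with $\eps\le1\le E$, one can take $C=\exp\big((2E/\eps)^c\big)$, where $c$ depends only on $\ulp$.
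\end{theorem}

\begin{proof}
Dividing $A$ and $y$ by $\sqrt\alpha$, we may assume $\alpha=1$. We use the constants \eqref{const}. By Lemma \ref{lem:descent}, $J_\eps(x^i)\le E$ for all $i$.

\emph{Step 1: change of norm.} Let $W_0=W(0)$ and $L=W_0^{1/2}\Lambda$, and give $X$ the equivalent Hilbert norm
\[
\norm h_*^2=\norm{Ah}^2+\norm{Lh}^2 .
\]
For this norm $L$ has operator norm at most one, and we denote its adjoint by $L^\star$. Note also that $\ulw\norm{\Lambda h}^2\le\norm h_*^2$. Let $z$ be the minimizer of $Q(x)=\frac12\norm{Ax-y}^2+\frac12\norm{Lx}^2$. Then $Q(x)=Q(z)+\frac12\norm{x-z}_*^2$, and
\begin{equation}\label{split}
J_\eps(x)=Q(z)+\tfrac12\norm{x-z}_*^2-\sum_kg((\Lambda x)_k,\theta_k).
\end{equation}
By \eqref{twosided} we have $Q(x^i)\le E/\kappa$. Hence $\norm{x^i-z}_*$ and $\norm{Lx^i}$ are at most $r=\sqrt{2E/\kappa}$. Put $d_i=\norm{x^{i+1}-x^i}_*$ and $s_i=J_\eps(x^i)-Q(z)$. Since $W(x^i)\ge\kappa W_0$, Lemma \ref{lem:descent} gives
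\begin{equation}\label{decrease}
s_i-s_{i+1}\ge\tfrac\kappa2d_i^2 .
\end{equation}

\emph{Step 2: the active sets.} The iteration \eqref{iter} can be written as
\begin{equation}\label{resolvent}
x^{i+1}=z+L^\star B_iLx^{i+1},\qquad B_i=\mathrm{Id}-W_0^{-1}W(x^i).
\end{equation}
The diagonal operator $B_i$ has entries in $[0,1-\kappa]$, and they vanish outside $I(x^i)$. Apply Lemma \ref{lem:confine} with $R=LL^\star$, $\zeta=Lz$ and $\beta=\min(1,\eps\sqrt{\ulw}/r)$, and let $F$ and $M$ be as provided there. Taking $\xi=Lx^{i+1}$, we get $|(\Lambda x^{i+1})_k|\le\beta r/\sqrt{\ulw}\le\eps$ for $k\notin F$. This proves (i).

\emph{Step 3: the gradient between two iterates.} Let $x$ lie on the segment $[x^i,x^{i+1}]$, so that $\norm{\Lambda x}_\infty\le b$ and $\norm{x-z}_*\le r$. Subtracting the equation for $x^{i+1}$, we find for $h\in X$
\begin{align*}
\scp{\nabla J_\eps(x)}h={}&\scp{A(x-x^{i+1})}{Ah}+\scp{W(x^i)\Lambda(x-x^{i+1})}{\Lambda h}\\
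&+\scp{(W(x)-W(x^i))\Lambda x}{\Lambda h}.
\end{align*}
Here $0\le W(x^i)\le W_0$ and $\norm{(W(x)-W(x^i))\Lambda x}\le lb\norm{\Lambda(x-x^i)}$. With $K=1+lb/\ulw$, this gives
\begin{equation}\label{grad}
|\scp{\nabla J_\eps(x)}h|\le Kd_i\norm h_*,\qquad\norm{\nabla J_\eps(x^{i+1})}\le lb\norm\Lambda\,\norm{\Lambda(x^{i+1}-x^i)} .
\end{equation}

\emph{Step 4: summation.} For $i\ge2$, the set $I_i=I(x^{i-1})\cup I(x^i)\cup I(x^{i+1})$ is a subset of $F$ with at most $3N$ elements. There are at most $(M+1)^{3N}$ such subsets. Fix one of them, say $I$. On the Euclidean space $V=\spn\{L^\star e_k:k\in I\}$ with norm $\norm\cdot_*$, define
\[
f(u)=\tfrac12\norm u_*^2-\sum_{k\in I}g\big((\Lambda(z+u))_k,\theta_k\big).
\]
In orthonormal coordinates, $f$ is as in Lemma \ref{lem:talweg} with $n=3N$, after adding terms with $t_k=0$ if necessary. Let $P$ and $\gamma$ be as in that lemma.

Suppose that $I_i=I$ and $d_i>0$. By \eqref{resolvent}, the segment $[x^i-z,x^{i+1}-z]$ lies in $V$, and therefore in $P$. On this segment the terms of \eqref{split} with $k\notin I$ vanish together with their derivatives. Thus $f$ takes every value in $[s_{i+1},s_i]$ on the segment, and its gradient there has norm at most $Kd_i$ by \eqref{grad}. Using \eqref{decrease}, we obtain
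\[
\int_{s_{i+1}}^{s_i}\frac{ds}{\gamma(s)}\ge\frac{s_i-s_{i+1}}{Kd_i}\ge\frac{\kappa}{2K}\,d_i .
\]
The intervals $(s_{i+1},s_i)$ are disjoint. Sum over all $i$ with $I_i=I$, then over $I$, and use $d_0,d_1\le2r$. The result is
\begin{equation}\label{total}
\sum_{i\ge0}d_i\le4r+\frac{2K}\kappa(M+1)^{3N}\,rC_{3N}.
\end{equation}
Together with the second estimate in \eqref{grad} and the continuity of $\nabla J_\eps$, this proves (ii) and (iii).

In the power case with $\eps\le1\le E$, take $b=(2E)^{1/\ulp}$. Then $\ulw\ge\ulp\,b^{-2}$, $\overline w\le2\eps^{-2}$ and $l\le\eps^{-3}$. So $N$, $1/\kappa$, $r$, $K$, $1/\beta$ and $\log M$ are bounded by powers of $2E/\eps$ with exponents depending only on $\ulp$. The stated form of $C$ follows from \eqref{total}.
\end{proof}

\begin{remark}
The bound stays uniform as $\alpha\to0$. Let $\Lambda=\mathrm{Id}$ and $\norm{y-Ax^\dagger}\le\delta$, and take the initialization used in \cite{GLR},
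\begin{equation}\label{init}
x^0=(A^*A+2\alpha)^{-1}A^*y .
\end{equation}
It minimizes $\frac12\norm{Ax-y}^2+\alpha\norm x^2$, so one can take $E=\max(1,\overline w)(\delta^2/\alpha+\norm{x^\dagger}^2)$.
\end{remark}

\subsection{A two-dimensional example}

The order $1/\tau$ cannot be improved within the class of problems treated in \cite[Theorem 5.1]{GLR}.

\begin{proposition}\label{prop:lower}
For each $\eps>0$ there are $E,c>0$ with the following property. For every small $\tau>0$ there is an instance of \eqref{scheme} in $\R^2$ with $\alpha=1$, $p_1=p_2\in[\frac12,1)$ and $J_\eps(x^0)\le E$, such that $\norm{\nabla J_\eps(x^i)}>\tau$ for all $i\le c/\tau$.
\end{proposition}

\begin{proof}
Let $m=\max(1,\eps)$, $Ax=x_1+x_2$, $y=8m$, $x^0=(2m,m)$ and $p_1=p_2=p=1-\sigma$ with $0<\sigma\le\frac12$. Then $J_\eps(x^0)\le16m^2$. If $x_1^i,x_2^i\ge m$, then
\[
x^{i+1}_k=\frac{yD_k}{1+D_1+D_2},\qquad D_k=\frac{(x_k^i)^{1+\sigma}}p\ge1 .
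\]
Hence $x_1^{i+1}+x_2^{i+1}\in[\frac23y,y]$, and the ratio $x_1/x_2$ is raised to the power $1+\sigma$. If the new ratio lies in $[2,4]$, then $x_2^{i+1}\ge\frac2{15}y>m$. By induction, for all $i\le(\log2)/\sigma$ both components lie in $[m,y]$ and $x^i_1/x^i_2=2^{(1+\sigma)^i}\in[2,4]$. For these $i$,
\[
\partial_2J_\eps(x^i)-\partial_1J_\eps(x^i)=p\,(x_1^i)^{-\sigma}\big((x_1^i/x_2^i)^\sigma-1\big)\ge\frac{\sigma\log2}{2\sqrt y}.
\]
It remains to take for $\sigma$ a suitable multiple of $\tau$.
\end{proof}

\section{Convergence to the global minimizer}\label{sec:global}

From now on $X=\ell^2$, $\Lambda=\mathrm{Id}$ and $\phi_k(t)=t^{p_k}$, with $p_k\in(0,1)$ and $\ulp=\inf_kp_k>0$. We fix $x^\dagger\in\ell^2$ with support $S$, consider data with $\norm{y-Ax^\dagger}\le\delta$, and assume the following.

\smallskip
(H4) Every element of $\ker A$ vanishes on $S$.
\smallskip

\noindent This holds whenever $A$ is injective, however ill-posed the problem may be.

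It is convenient to allow $\eps=0$. For weights $w_k\in(0,\infty]$ with $\inf_kw_k>0$, let $H_w$ be the Hilbert space of all $u$ with $\sum_kw_ku_k^2<\infty$, where $\infty\cdot0=0$. The minimizer $u(w)$ of $\norm{Au-y}^2+\alpha\sum_kw_ku_k^2$ is the unique $u\in H_w$ with
\begin{equation}\label{var}
\scp{Au-y}{Ah}+\alpha\sum_kw_ku_kh_k=0\qquad\text{for all }h\in H_w .
\end{equation}
For $\eps\ge0$ we set $T_\eps(x)=u(w)$ with $w_k=p_k\max(\eps,|x_k|)^{p_k-2}$, in agreement with \eqref{iter}. The initialization \eqref{init} is $u(w)$ with all $w_k=2$.

The functional $J_\eps$ is nonincreasing in $\eps\ge0$. It is coercive by Lemma \ref{lem:descent} and weakly lower semicontinuous by Fatou's lemma, so it has global minimizers. Each of them is a fixed point of $T_\eps$. For $\eps=0$ this holds because a minimizer $x$ lies in $H_w$ and satisfies \eqref{var} for all $h=e_k$ with $x_k\neq0$, and these vectors span a dense subspace of $H_w$.

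Assumption (H4) will enter through the seminorm
\[
D_\alpha(v)=\inf_{\lambda\in Y}\big(\norm{v-A^*\lambda}+\sqrt\alpha\norm\lambda\big).
\]
Products of sequences are understood componentwise.

\begin{lemma}\label{lem:stab}
\begin{enumerate}[\upshape(i)]
\item As $\alpha\to0$, $D_\alpha$ tends to zero uniformly on each compact set of sequences supported in $S$.
\item Let $w_k\ge w_*$ for all $k$, with $0<w_*\le1$, and let $wx^\dagger\in\ell^2$. Then
\[
w_*\norm{u(w)-x^\dagger}\le\delta/\sqrt\alpha+D_\alpha(wx^\dagger).
\]
\item If $w,w'$ are bounded and $w_k,w_k'\ge w_*$ for all $k$, with $0<w_*\le1$, then
\[
w_*\norm{u(w)-u(w')}\le D_\alpha\big((w'-w)u(w')\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By (H4), sequences supported in $S$ lie in $(\ker A)^\perp$, which is the closure of the range of $A^*$. So $D_\alpha$ tends to zero at each of them. Since $D_\alpha$ is $1$-Lipschitz, (i) follows.

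Let $h$ be the difference to be estimated in (ii) or (iii). Testing \eqref{var} with $h$ gives
\[
\norm{Ah}^2+\alpha\sum_kw_kh_k^2=\scp e{Ah}+\alpha\scp vh,
\]
where $e=y-Ax^\dagger$, $v=-wx^\dagger$ in (ii), and $e=0$, $v=(w'-w)u(w')$ in (iii). For any $\lambda\in Y$, the right-hand side is at most $(\norm e+\alpha\norm\lambda)\norm{Ah}+\alpha\norm{v-A^*\lambda}\norm h$. Hence
\[
w_*\norm h^2\le\tfrac14\big(\norm e/\sqrt\alpha+\sqrt\alpha\norm\lambda\big)^2+\norm{v-A^*\lambda}\norm h .
\]
Solve this quadratic inequality and take the infimum over $\lambda$.
\end{proof}

\subsection{A fixed smoothing parameter}

Here $x^\dagger$ need not be sparse.

\begin{theorem}\label{thm:global}
Assume \textup{(H4)}, and let $\eps>0$ and $q\in(0,1)$. There is $\eta>0$ such that the following holds whenever $\alpha\le\eta$ and $\delta^2\le\eta\alpha$. The functional $J_\eps$ has exactly one stationary point $\bar x$. It is the global minimizer, and $\norm{\bar x-x^\dagger}\le q$. For every $x^0\in\ell^2$, the iterates \eqref{scheme} satisfy
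\[
\norm{x^{i+1}-\bar x}\le q\norm{x^i-\bar x}\qquad\text{for all }i\ge1+\log_2(1+\norm{x^0}).
\]
\end{theorem}

\begin{proof}
Let $\eta\le1$. All weights are at most $\overline w=\max(1,\eps^{-2})$. If $t\ge\max(1,\eps,\norm x)$, the weights of $x$ are at least $\ulp\,t^{\ulp-2}$. Comparing $T_\eps(x)$ with $x^\dagger$ in the quadratic problem, we get
\[
\ulp\,t^{\ulp-2}\norm{T_\eps(x)}^2\le1+\overline w\norm{x^\dagger}^2 .
\]
So there is $\rho\ge\max(1,\eps)+\norm{x^\dagger}$, independent of $\alpha$ and $y$, such that $\norm{T_\eps(x)}\le\frac12\max(\rho,\norm x)$ for all $x$. The ball $\{\norm x\le\rho\}$ therefore contains every stationary point and every $x^i$ with $i\ge\log_2(1+\norm{x^0})$.

On this ball the weights have a common positive lower bound, and $wx^\dagger$ lies in the compact set $\{v:|v_k|\le\overline w|x_k^\dagger|\text{ for all }k\}$. By Lemma \ref{lem:stab}\,(i) and (ii), for small $\eta$ the map $T_\eps$ sends the ball into its subset
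\[
U=\{x:\norm{x-x^\dagger}\le\min(q,\eps/2)\}.
\]
For $x,x'\in U$, the corresponding weights $w,w'$ agree outside the finite set $\{k:|x^\dagger_k|>\eps/2\}\subset S$. Thus $(w'-w)T_\eps(x')$ lies in a fixed finite dimensional space, and its norm is at most a fixed multiple of $\norm{x-x'}$. By Lemma \ref{lem:stab}\,(i) and (iii), $T_\eps$ is $q$-Lipschitz on $U$ for small $\eta$. Banach's fixed point theorem now gives all assertions, since a global minimizer exists and is stationary.
\end{proof}

\subsection{Continuation to the unsmoothed problem}

Now let $S$ be finite and nonempty, and put
\[
\bar p=\sup_{k\notin S}p_k\le1,\qquad\sigma=\min\big(1,\min_{k\in S}|x_k^\dagger|\big).
\]
We consider parameters with
\begin{equation}\label{regime}
\alpha\le\eta,\qquad\delta^{2-\bar p}\le\eta\alpha,
\end{equation}
for a small $\eta\le1$. This implies $\delta^2\le\eta\alpha$. The letter $c$ denotes constants that depend only on $A$, $x^\dagger$ and $(p_k)$.

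Let $\hat x$ minimize $J_0$ among the sequences supported in $S$. By (H4), $A$ is injective on this finite dimensional space. Hence $J_0(\hat x)\le J_0(x^\dagger)\le c\alpha$ implies $\norm{\hat x-x^\dagger}\le c\sqrt\alpha\le\sigma/4$ for small $\eta$. In particular $\hat x$ has support $S$, and the residual $\lambda=y-A\hat x$ satisfies
\begin{equation}\label{oracle}
(A^*\lambda)_k=\alpha\hat w_k\hat x_k,\qquad\hat w_k=p_k|\hat x_k|^{p_k-2},\qquad k\in S.
\end{equation}
Let $\Pi$ be the orthogonal projection onto $\spn\{Ae_k:k\in S\}$. From \eqref{oracle} and $(\mathrm{Id}-\Pi)\lambda=(\mathrm{Id}-\Pi)(y-Ax^\dagger)$ we obtain
\begin{equation}\label{oracle2}
\norm{\Pi\lambda}\le c\alpha,\qquad\norm{(\mathrm{Id}-\Pi)\lambda}\le\delta,\qquad\norm{\hat x-x^\dagger}\le c(\alpha+\delta).
\end{equation}
The numbers $a_k=\norm{\Pi Ae_k}$ are square summable, because $\Pi A$ has finite rank. Therefore the increasing function
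\[
\Omega(r)=r^{1-\bar p/2}+\Big(\sum_{k\notin S}a_k^2\,r^{2-\bar p-p_k}\Big)^{1/2},\qquad0\le r\le1,
\]
satisfies $\Omega(r)\le cr^{1-\bar p}$. By dominated convergence it tends to zero as $r\to0$, also when $\bar p=1$.

\begin{lemma}\label{lem:step}
Let $\eps\ge0$ and $r=\max(\eps,\norm{x-\hat x})\le\sigma/4$. Then
\[
\norm{T_\eps(x)-\hat x}\le c\,\big(\alpha+\delta\alpha^{-1/(2-\bar p)}+\Omega(r)\big)\,r .
\]
\end{lemma}

\begin{proof}
If $r=0$, then $T_0(\hat x)=\hat x$ by \eqref{oracle}. Let $r>0$, and let $w$ be the weights of $x$. Split $h=T_\eps(x)-\hat x$ as $h_S+h'$, where $h_S$ is supported in $S$ and $h'$ vanishes on $S$. For $k\in S$ we have $|x_k|\ge\sigma/2>\eps$, so the vector $v=((\hat w_k-w_k)\hat x_k)_{k\in S}$ satisfies $\norm v\le cr$. For $k\notin S$ we have $w_k\ge\ulp\,r^{p_k-2}$. With $t^2=\sum_{k\notin S}w_kh_k^2$, this gives
\begin{equation}\label{off}
\norm{h'}\le c\,r^{1-\bar p/2}\,t,\qquad\sum_{k\notin S}a_k|h_k|\le c\,r^{\bar p/2}\Omega(r)\,t .
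\end{equation}
Testing \eqref{var} with $h_S$ and using \eqref{oracle} gives $\scp{Ah}{Ah_S}\le\alpha\scp v{h_S}$. Since $\norm{h_S}\le c\norm{Ah_S}$, it follows that
\begin{equation}\label{on}
\norm{h_S}\le c(\norm{h'}+\alpha r).
\end{equation}
Testing with $h$ instead gives
\[
\norm{Ah}^2+\alpha t^2\le\scp{(\mathrm{Id}-\Pi)\lambda}{Ah'}+\scp{\Pi\lambda}{Ah'}+\alpha\scp v{h_S}.
\]
The first term on the right does not change if $h'$ is replaced by $h$. It is thus bounded both by $c\delta\norm{h'}$ and by $\delta^2+\norm{Ah}^2$. Estimating the other terms by \eqref{oracle2}--\eqref{on}, and using $r\le r^{\bar p/2}\Omega(r)$, we arrive at
\[
t^2\le\min\big(\delta^2\alpha^{-1},\,c\delta\alpha^{-1}r^{1-\bar p/2}t\big)+c\,r^{\bar p/2}\Omega(r)\,t+cr^2 .
\]
Solve for $t$ with each entry of the minimum, and insert the result into \eqref{off}:
\[
\norm{h'}\le cr\Big(\min\big(\delta\alpha^{-1/2}r^{-\bar p/2},\ \delta\alpha^{-1}r^{1-\bar p}\big)+\Omega(r)\Big).
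\]
The minimum is at most $\delta\alpha^{-1/(2-\bar p)}$. To see this, use its first entry if $r\ge\alpha^{1/(2-\bar p)}$ and its second entry otherwise. The claim follows from \eqref{on}.
\end{proof}

In the next theorem the threshold $\eta$ does not depend on $\eps$ or on the continuation strategy.

\begin{theorem}\label{thm:sparse}
Assume \textup{(H4)}, let $S$ be finite and nonempty, and let $\rho\ge1$. There is $\eta>0$ such that the following holds under \eqref{regime}.
\begin{enumerate}[\upshape(i)]
\item For each $\eps\in[0,\rho]$, the functional $J_\eps$ has a unique global minimizer $\bar x(\eps)$, and
\[
\norm{\bar x(\eps)-x^\dagger}\le c(\alpha+\delta)+\eps .
\]
The support of $\bar x(0)$ is $S$.
\item Let $x^{i+1}=T_{\eps_i}(x^i)$, where $(\eps_i)\subset[0,\rho]$ is eventually constant or tends to zero, and let $\eps=\lim_i\eps_i$. Suppose that $x^0$ is given by \eqref{init}, or that $\norm{x^0}\le\rho$ and $\eps_0\ge1/\rho$. Then $x^i\to\bar x(\eps)$ in norm.
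\item Let $\bar p<1$, let $\alpha=\delta$ be sufficiently small, let $x^0$ be given by \eqref{init}, and let $\eps_i\le\delta$ for all $i$. Then
\[
\norm{x^i-x^\dagger}\le c\delta\qquad\text{for all }i\ge\frac{\log\log(1/\delta)}{\log(2-\bar p)}+c .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Under \eqref{regime} we have $\delta\alpha^{-1/(2-\bar p)}\le\sqrt\eta$. By Lemma \ref{lem:step} we can fix $r_*\in(0,\sigma/4]$ such that, for small $\eta$,
\begin{equation}\label{half}
\norm{T_\eps(x)-\hat x}\le\tfrac12\max(\eps,\norm{x-\hat x})\qquad\text{if this maximum is at most }r_* .
\end{equation}
Let $U=\{x:\norm{x-\hat x}\le r_*\}$. A global minimizer $x$ of $J_\eps$ with $\eps\le\rho$ satisfies
\begin{equation}\label{level}
J_\rho(x)\le J_\eps(x)\le J_0(x^\dagger)\le c\alpha .
\end{equation}
By Lemma \ref{lem:descent}, $\norm x\le\rho_1$ for some $\rho_1$ independent of $\alpha,y,\eps$. We take $\rho_1\ge\max(\rho,2/\sigma,1+\norm{x^\dagger})$.

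\emph{Entry into $U$.} We claim that, for small $\eta$ and all $\eps\in[0,\rho]$,
\begin{equation}\label{entry}
\norm x\le\rho_1\quad\text{and}\quad\min_{k\in S}\max(\eps,|x_k|)\ge1/\rho_1\qquad\Longrightarrow\qquad T_\eps(x)\in U.
\end{equation}
Indeed, the weights of such an $x$ are at least $\ulp\,\rho_1^{-2}$ everywhere and at most $\rho_1^2$ on $S$. So the claim follows from Lemma \ref{lem:stab}\,(i), (ii) and \eqref{oracle2}. The same argument shows that the point \eqref{init} lies in $U$.

Every $x\in U$ satisfies the hypothesis of \eqref{entry}. Hence $U$ is invariant under each $T_\eps$, and in (ii) we have $x^i\in U$ for all $i\ge1$. If $x$ is a global minimizer of $J_\eps$, then $\norm{A(x-x^\dagger)}\le c\sqrt\alpha$ by \eqref{level}. By the definition of $D_\alpha$, for $k\in S$ and small $\eta$,
\[
|x_k-x_k^\dagger|\le\max(2\rho_1,c)\,D_\alpha(e_k)\le\sigma/2 .
\]
So \eqref{entry} applies, and $x=T_\eps(x)\in U$.

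\emph{The iteration in $U$.} By \eqref{half}, $\hat x$ is the only fixed point of $T_0$ in $U$, and $x^i\to\hat x$ if $\eps_i\to0$. This proves (i) and (ii) for $\eps=0$, with $\bar x(0)=\hat x$.

For $\eps>0$ let $U_\eps=\{x:\norm{x-\hat x}\le\min(\eps,r_*)\}$. This set is invariant under $T_\eps$, and every orbit of $T_\eps$ in $U$ enters it. For $\eps\ge r_*$ this is clear, and otherwise it follows from \eqref{half}. On $U_\eps$ the weights with $k\notin S$ are constant. Those with $k\in S$ are Lipschitz uniformly in $\eps$, because $|x_k|\ge\sigma/2$. By Lemma \ref{lem:stab}\,(i) and (iii), $T_\eps$ is $\frac12$-Lipschitz on $U_\eps$ once $\eta$ is below a threshold independent of $\eps$. Thus $T_\eps$ has exactly one fixed point in $U$. It lies in $U_\eps$ and attracts all of $U$. Together with \eqref{oracle2}, this proves (i) and (ii) for $\eps>0$.

\emph{Number of steps.} In (iii), put $r_i=\max(\delta,\norm{x^i-\hat x})$. By \eqref{half}, $r_{i+1}\le r_i\le r_*$. For small $\delta$, Lemma \ref{lem:step} gives
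\[
r_{i+1}\le\max\big(\delta,\ \delta^ar_i,\ K^{1-\bar p}r_i^{2-\bar p}\big),\qquad a=(1-\bar p)/4,
\]
with a constant $K\ge1$ independent of $r_*$. We may assume that $r_*$ was chosen with $Kr_*\le\frac12$. Each step with $r_{i+1}>\delta$ either multiplies $r_i$ by at most $\delta^a$, or multiplies $\log(1/(Kr_i))$ by at least $2-\bar p$. There are at most $1/a$ steps of the first kind. The number $n$ of steps of the second kind satisfies $(2-\bar p)^n\log2\le\log(1/\delta)$. After these steps and one more we have $r_i=\delta$, and \eqref{oracle2} gives (iii).
\end{proof}

\begin{remark}
Only the exponents \emph{outside} the support enter $\bar p$. Small exponents there enlarge the range \eqref{regime} and reduce the leading term of the iteration count, whatever exponents are used on $S$. This is in line with the aim of variable exponents in \cite{GLR}, which is to concentrate the sparsity constraint where it is needed.
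\end{remark}

\subsection{Three examples}

We show that Theorem \ref{thm:sparse} is sharp in three respects. In each example $p_k=p\in(0,1)$ for all $k$, $x^\dagger=e_1$, and $x^0$ is given by \eqref{init}.

\subsubsection{Assumption \textup{(H4)} cannot be omitted}
Let $Ax=x_1+x_2$, $y=1$ and $\alpha<\frac12$. All iterates have the form $t(e_1+e_2)$. No such point minimizes $J_0$, since $J_0(e_1)<J_0(0)$ and $J_0(2te_1)<J_0(t(e_1+e_2))$ for $t\ne0$.

\subsubsection{The exponent $2-\bar p$ in \eqref{regime} cannot be increased}
Let $A=\mathrm{Id}$, $y=e_1+\delta e_2$ and $\alpha=c_p\delta^{2-p}$, where $pc_p=\max_{t>0}t^{1-p}(1-t)$. This maximum is attained at $t_*=(1-p)/(2-p)<\frac12$. The component $x_2=\delta t$ contributes $\delta^2\big(\frac12(t-1)^2+c_p|t|^p\big)$ to $J_0$. By the choice of $c_p$, this function is strictly increasing on $[0,\infty)$, and its only minimizer is $t=0$. On the other hand, the iteration reads
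\[
t^{i+1}=\big(1+pc_p\max(\eps_i/\delta,t^i)^{p-2}\big)^{-1},
\]
and $t^i\ge t_*$ implies $t^{i+1}\ge t_*$. For small $\delta$ we have $t^0=1/(1+2\alpha)>t_*$. So no choice of $(\eps_i)$ leads to the global minimizer of $J_0$.

\subsubsection{The leading term of the iteration count is exact}
Consider the injective operator
\[
Ax=\Big(\sum_{j\ge1}x_j/j,\ (e^{-j}x_j)_{j\ge2}\Big),
\]
with $y=Ae_1$ and the parameters of Theorem \ref{thm:sparse}\,(iii). Let $k=\lceil\log(1/\delta)\rceil$, so that $e^{-2k}\le\alpha$. Testing \eqref{var} with $e_1$ and $e_k$ gives $k(e^{-2k}+\alpha w_k)u_k=\alpha w_1u_1$. All iterates lie in $U$, hence within distance $\frac12$ of $e_1$. Therefore, with some $c'>0$,
\[
x_k^0\ge c'/k,\qquad x_k^{i+1}\ge(c'/k)\,(x_k^i)^{2-p}.
\]
It follows that $\log(1/x_k^i)\le c(2-p)^i\log k$. An error $O(\delta)$ thus requires
\[
i\ge(1-o(1))\,\frac{\log\log(1/\delta)}{\log(2-p)}\qquad\text{as }\delta\to0 .
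\]

\section{Conclusions}

For arbitrary data, the monotone scheme converges in norm and its length is bounded independently of the operator and the dimension. Its worst-case iteration count for the residual $\tau$ has the exact order $1/\tau$. For injective operators and suitably small parameters, its limit is the global minimizer, and for sparse solutions this remains true when the smoothing is removed.

Some questions remain open. The constant of Theorem \ref{thm:length} is large, and we do not know whether its exponential dependence on $E/\eps$ is necessary. The lower bound of Proposition \ref{prop:lower} uses exponents close to one, so a better order may hold when they stay away from one. Finally, the thresholds $\eta$ in Section \ref{sec:global} depend on $A$ and $x^\dagger$, and a computable test for global optimality would be useful.

\end{document}
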